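\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{The WOWA operator with arbitrary weights: exact approximation thresholds for minimum cut and representatives selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with discrete optimization problems whose nonnegative costs are described by a list of scenarios with known probabilities. The decision criterion is fixed and the number of scenarios is part of the input. We show that, for any two lotteries with the same mean, a satisfiability question can be encoded in a minimum $s$-$t$ cut instance so that either some cut yields almost the first lottery, or every cut is almost as bad as the second one. Hence, for every monotone and continuous criterion on lotteries, no polynomial algorithm has a better constant approximation ratio than the one which minimizes the expected cost, unless P=NP. This gives the approximation threshold of the weighted OWA criterion (WOWA) for cuts in closed form, for every weight vector, monotone or not. These results rely on the recently announced Unique Games Theorem. Without using that theorem, we also characterize the threshold for the representatives selection problem, again for every weight vector. It is the largest factor by which WOWA can grow when the terms of a sum are made conditionally independent. Whenever it is finite, a deterministic polynomial algorithm comes arbitrarily close to it.
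\end{abstract}

\section{Introduction}

When the costs in an optimization problem depend on a random state of the world, the decision maker does not choose between numbers but between \emph{lotteries}, i.e. probability distributions of the total cost. Decision theory offers many ways of ranking lotteries. The best known are the expected utility, the rank-dependent utility of Quiggin~\cite{Q82} and the cumulative prospect theory~\cite{TK92}. The \emph{Weighted Ordered Weighted Averaging} operator (WOWA for short) of Torra~\cite{T97}, which extends the OWA operator of Yager~\cite{Y88}, is a criterion of the rank-dependent type. Its weights are attached to the outcomes ordered from the worst to the best. Nonincreasing weights describe a pessimist and nondecreasing weights an optimist. The behavior reported in experiments is often of neither kind, since people tend to overweight both extremes~\cite{TK92}.

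Kasperski and Zieli\'nski~\cite{KZ16} applied WOWA to discrete optimization problems with $K$ explicitly listed cost scenarios. They proved that, for weights $v_1\geq\dots\geq v_K$, the resulting problem is approximable within $v_1K$ whenever its deterministic version is polynomially solvable. For OWA the same ratio is achieved by simply averaging the scenarios~\cite{CG18}, that is, by ignoring the attitude of the decision maker altogether. This raises a basic question. How much of the lottery, beyond its mean, can an efficient algorithm control?

Most of the known answers concern convex criteria. The min-max versions of basic network problems and of representatives selection are hard to approximate within $\log^{1-\epsilon}K$~\cite{KZ09,KKZ15}. For nonincreasing weights the ratio $v_1K$ can be improved for some problems, in particular for matroidal ones~\cite{BG23}. For the shortest path problem with the maximum or an $\ell_p$-norm as the criterion, nearly matching bounds are known for quasi-polynomial time algorithms (see~\cite{LXZ24,CMM26}). Much less is known about other weights. Network problems with OWA are not approximable at all for some of them, such as the median~\cite{KZ15}, and the Hurwicz criterion can be reduced to the maximum~\cite{CG18}. We are not aware of a published result which determines the best possible ratio for every weight vector.

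In this paper we do this for two problems. Throughout, the criterion is fixed and the number of scenarios is unbounded. For the minimum $s$-$t$ cut problem we show that \emph{nothing} beyond the mean can be controlled. Given any two lotteries with equal means, one can encode 3SAT so that a satisfiable formula gives a cut with almost the first lottery, while an unsatisfiable one makes all cuts almost as bad as the second lottery (Theorem~\ref{thmcut}). No order between the two lotteries is required. In consequence, unless P=NP, minimizing the expected cost gives the best constant ratio for all monotone and continuous criteria at once, and the only such criteria admitting an approximation scheme are the functions of the mean. For WOWA the threshold equals
$$
\frac{\max_j\,(v_1+\dots+v_j)/j}{\min_j\,(v_1+\dots+v_j)/j}.
$$
This ratio is achievable for every polynomially solvable problem, so it is the best guarantee which holds for the whole class considered in~\cite{KZ16}. The proof uses the Unique Games Theorem from the preprint~\cite{OAI26}. Without that preprint, the results on cuts hold under Khot's Unique Games Conjecture~\cite{K02}.

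For the representatives selection problem more than the mean can be controlled, and we describe how much. The threshold is the largest factor by which WOWA can increase when dependent terms of a sum are replaced with conditionally independent ones (Theorems~\ref{thmrs} and~\ref{thmalg}). In general we know this number only through a variational formula. The lower bound does not need unique games, and it carries over to the shortest path, minimum spanning tree and assignment problems. For nondecreasing weights it settles these three problems as well.

The rest of the paper is arranged as follows. Section~\ref{secForm} introduces the model and analyzes the expected cost solution. The two reductions are presented in Section~\ref{secComp}. In Section~\ref{secAppr}, we construct the algorithm for representatives selection. In Section~\ref{secPart}, we compare the two thresholds and draw conclusions for network problems.

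\section{Problem formulation}
\label{secForm}

A deterministic problem $\mathcal{P}$ is specified by a set $E$ of $n$ elements and a family $\Phi\subseteq 2^E$ of feasible solutions. In \textsc{Minimum Cut}, $E$ is the edge set of an undirected graph with terminals $s$ and $t$, and a solution consists of all edges leaving a node set which contains $s$ but not $t$. In \textsc{Representatives Selection}, $E$ is partitioned into groups $T_1,\dots,T_N$ and a solution contains exactly one element of each group.

The input also contains scenarios $\pmb{c}_1,\dots,\pmb{c}_K$ and their rational probabilities $p_1,\dots,p_K$. Under $\pmb{c}_j$, element $e$ has a rational cost $c_{je}\geq 0$ and solution $X$ has the cost $F(X,\pmb{c}_j)=\sum_{e\in X}c_{je}$. We write $F(X)$ for the cost of $X$ under a random scenario, and $\bar c_e=\sum_{j\in [K]}p_jc_{je}$ for the expected cost of $e$, where $[K]=\{1,\dots,K\}$.

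By a \emph{lottery} we mean a distribution with finitely many nonnegative rational values and rational probabilities. We do not distinguish between a random variable and its distribution when no confusion can arise. Let $S_\mu(z)$ be the probability that lottery $\mu$ exceeds $z$. We write $\mu\preceq\nu$ if $S_\mu\leq S_\nu$, and $\mu+a$ for $\mu$ shifted by a constant $a$. The quantity
$$
\Delta(\nu,\lambda)=\int_0^\infty \big(S_\nu(z)-S_\lambda(z)\big)^+\,\mathrm{d}z
$$
measures how far $\lambda$ is from being at least as bad as $\nu$. If $Z$ and $Y$ are defined on the same probability space, then $S_Z(z)-S_Y(z)\leq \Pr[Y\leq z<Z]$, and so
\begin{equation}
\label{eqdelta}
\Delta(Z,Y)\leq \E(Z-Y)^+.
\end{equation}

A \emph{criterion} is a function $\rho$ which assigns a nonnegative number to each lottery and has the following two properties. It is \emph{monotone}, i.e. $\mu\preceq\nu$ implies $\rho(\mu)\leq\rho(\nu)$. It is \emph{continuous}, i.e. $\rho(\mu_i)\to\rho(\mu)$ whenever the lotteries $\mu_i$ have values in a common bounded interval and converge to $\mu$ in distribution. For example, $\int_0^\infty w(\Pr[u(Y)>z])\,\mathrm{d}z$ is a criterion for all continuous, nondecreasing and nonnegative functions $u$ and $w$ with $w(0)=0$. This covers both the expected and the rank-dependent disutility. We study the problem
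$$
\textsc{Min-}\rho~\mathcal{P}:\;\;\min_{X\in\Phi}\rho(F(X)).
$$

Let $\pmb{v}=(v_1,\dots,v_L)$ be a vector of nonnegative rational weights which sum to~1. Let $w^*$ be the piecewise linear function through the points $(j/L,\,v_1+\dots+v_j)$, $j=0,\dots,L$. Summation by parts turns the definition of WOWA used in~\cite{KZ16} into
\begin{equation}
\label{eqwowa}
\rho_{\pmb{v}}(\mu)=\int_0^\infty w^*(S_\mu(z))\,\mathrm{d}z .
\end{equation}
We call the corresponding problem \textsc{Min-Wowa}~$\mathcal{P}$. Note that the slopes of $w^*$ are at most $L$.

In~\cite{KZ16} the number of weights equals $K$. We separate $L$ from $K$ in order to keep the attitude towards risk fixed while the scenario set grows. If $L$ divides $K$, then splitting each $v_j$ into $K/L$ equal parts gives $K$ weights with the same function $w^*$, and the ratio $v_1K$ of~\cite{KZ16} becomes $v_1L$ in our notation. In both reductions below the probabilities have a common denominator of polynomial magnitude. Thus, by repeating scenarios, we can make them equally likely and make $K$ a multiple of $L$. Our lower bounds therefore apply to the original formulation, and also to OWA.

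Let $\theta(\rho)$ be the smallest $c\geq 1$ such that $\rho(\nu)\leq c\,\rho(\mu)$ for all lotteries $\mu$ and $\nu$ with equal means. We set $\theta(\rho)=\infty$ if there is no such $c$. Let $\hat X$ be an optimal solution to $\mathcal{P}$ for the costs $\bar c_e$.

\begin{lem}
\label{lemmean}
If $\theta(\rho)<\infty$, then $\rho(F(\hat X))\leq\theta(\rho)\,\rho(F(X))$ for each $X\in\Phi$.
\end{lem}
\begin{proof}
The number $a=\E F(X)-\E F(\hat X)$ is nonnegative, and $F(\hat X)+a$ has the same mean as $F(X)$. Hence $\rho(F(\hat X))\leq\rho(F(\hat X)+a)\leq\theta(\rho)\,\rho(F(X))$.
\end{proof}

We now compute $\theta(\pmb{v})=\theta(\rho_{\pmb{v}})$. Define
$$
m_j=\frac{L}{j}(v_1+\dots+v_j),\quad j\in[L],
$$
and let $m_{\min}$ and $m_{\max}$ be the smallest and the largest of these numbers. Let $\lambda_j$ be the lottery which equals $L/j$ with probability $j/L$ and $0$ otherwise. It has mean~1, and $\rho_{\pmb{v}}(\lambda_j)=m_j$.

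\begin{lem}
\label{lemtheta}
If $v_1>0$, then $\theta(\pmb{v})=m_{\max}/m_{\min}$. If $v_1=0$, then $\theta(\pmb{v})=\infty$.
\end{lem}
\begin{proof}
The function $w^*(p)/p$ is constant on $(0,1/L]$, is monotone between consecutive breakpoints, and equals $m_j$ at $j/L$. Hence $m_{\min}p\leq w^*(p)\leq m_{\max}p$, and~(\ref{eqwowa}) yields
\begin{equation}
\label{eqsand}
m_{\min}\,\E Y\leq\rho_{\pmb{v}}(Y)\leq m_{\max}\,\E Y.
\end{equation}
Both bounds are attained by lotteries $\lambda_j$. Finally, $m_{\max}\geq m_L=1$, and $m_{\min}=0$ exactly when $v_1=0$.
\end{proof}

Thus $\theta(\pmb{v})=v_1L$ for nonincreasing weights and $\theta(\pmb{v})=1/(v_1L)$ for positive nondecreasing ones. For $\pmb{v}=(0.4,0.1,0.1,0.4)$, which overweights both extremes, we get $(m_1,\dots,m_4)=(1.6,1,0.8,1)$ and $\theta(\pmb{v})=2$.

\section{Complexity of the problem}
\label{secComp}

Our reductions do not refer to any particular criterion. We call a pair of lotteries $(\mu,\nu)$ \emph{hard for} $\mathcal{P}$ if, for each fixed rational $\epsilon>0$, a 3SAT formula can be transformed in polynomial time into an instance of $\mathcal{P}$ with scenarios and probabilities so that:
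\begin{itemize}
\item[(i)] if the formula is satisfiable, then $F(X)\preceq\mu+\epsilon$ for some $X\in\Phi$;
\item[(ii)] if the formula is not satisfiable, then $\Delta(\nu,F(X))\leq\epsilon$ for all $X\in\Phi$.
\end{itemize}

\begin{lem}
\label{lemgap}
Let $(\mu,\nu)$ be hard for $\mathcal{P}$, let $\rho$ be a criterion, and let $c\geq 1$ be such that $c\,\rho(\mu)<\rho(\nu)$. Then $\textsc{Min-}\rho~\mathcal{P}$ is not approximable within $c$, unless P=NP.
\end{lem}
\begin{proof}
Fix $\phi$ with $c\,\rho(\mu)<\phi<\rho(\nu)$. By continuity, $c\,\rho(\mu+\epsilon)<\phi$ for small $\epsilon$. Given a lottery $\lambda$, let $\lambda'$ be the lottery with $S_{\lambda'}=\min\{S_\nu,S_\lambda\}$. Then $\lambda'\preceq\lambda$, $\lambda'\preceq\nu$, and the $L_1$ distance between $S_{\lambda'}$ and $S_\nu$ equals $\Delta(\nu,\lambda)$. So $\lambda'$ tends to $\nu$ in distribution as $\Delta(\nu,\lambda)\to 0$. It follows that, for small $\epsilon$, the inequality $\Delta(\nu,\lambda)\leq\epsilon$ implies $\rho(\lambda)\geq\rho(\lambda')>\phi$.

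Apply the reduction with such an $\epsilon$, and let $X$ be a $c$-approximate solution. If the formula is satisfiable, then $\rho(F(X))<\phi$, which forces $\Delta(\nu,F(X))>\epsilon$. Otherwise $\Delta(\nu,F(X))\leq\epsilon$. Since $\Delta(\nu,F(X))$ can be computed in polynomial time, we can decide 3SAT.
\end{proof}

\subsection{The minimum cut problem}

We need two known results. A \emph{unique game} consists of a vertex set $U$, a label set $[R]$ and a list of constraints $(u,u',\pi)$, where $u\neq u'$ are vertices and $\pi$ is a permutation of $[R]$. A labeling $\sigma:U\to[R]$ satisfies this constraint if $\sigma(u')=\pi(\sigma(u))$. The \emph{value} of the game is the largest fraction of constraints satisfied by a labeling.

\begin{thm}[{\cite[Theorem~1.1]{OAI26}}]
\label{thmug}
For each $\zeta\in(0,1/2)$ there are a constant $R$ and a polynomial time reduction from 3SAT to unique games with label set $[R]$, such that satisfiable formulas give games of value at least $1-\zeta$ and unsatisfiable ones give games of value at most $\zeta$.
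\end{thm}

Let $f:[q]^R\to\{0,1\}$ and let $x$ be uniform in $[q]^R$. The \emph{influence} $I_\ell(f)$ is the probability that $f(x)$ changes when $x_\ell$ is replaced with an independent uniform value. Put $I(f)=\sum_{\ell\in[R]}I_\ell(f)$. We say that $f$ is \emph{$\delta$-balanced} if it takes each of the values $0$ and $1$ with probability at least $\delta$. The following is a qualitative form of the theorems of Kahn, Kalai and Linial~\cite{KKL88} and Friedgut~\cite{Fr98}, for finite product spaces.

\begin{thm}[{see~\cite[Section~10.3]{OD14}}]
\label{thmkkl}
For all $q\geq 2$, $C>0$ and $\delta>0$ there is $\eta>0$, independent of $R$, such that each $\delta$-balanced function $f:[q]^R\to\{0,1\}$ with $I(f)\leq C$ has a coordinate $\ell$ with $I_\ell(f)\geq\eta$.
\end{thm}

We now describe the idea of the reduction. Each vertex of the game is represented by a bundle of parallel $s$-$t$ paths of length $q$. Additional edges force almost all paths of a typical bundle to be cut at the same position, unless the game has a good labeling. The scenarios assign to the positions a randomly shifted list of the outcomes of $\nu$. A cut which uses one position pays one entry of the list, and thus faces $\nu$. A cut obtained from a labeling uses all positions equally often, so the shift averages out. A second source of randomness tilts the costs inside a bundle. The tilt is invisible to cuts of the first kind, but it gives a cut of the second kind the lottery $\mu$.

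Encoding a value by the position at which a path is cut is a standard device (see, e.g.,~\cite{I03}). The additional edges and the decoding of a labeling from influences follow the reductions for sparsest cut and multicut of Chawla et al.~\cite{CK06} and Khot and Vishnoi~\cite{KV15}. The new part is the scenario set.

\begin{thm}
\label{thmcut}
Assume Theorem~\ref{thmug}. Then every pair $(\mu,\nu)$ of lotteries with equal positive means is hard for \textsc{Minimum Cut}.
\end{thm}
\begin{proof}
After scaling we can assume that both means equal~1. Choose an integer $q\geq 2$ which is not less than the largest value of $\mu$ and is a common denominator of the probabilities in $\nu$. Let $b_1,\dots,b_q$ be a list whose uniformly chosen entry has distribution $\nu$, and extend it by $b_{i+q}=b_i$. Then $b_1+\dots+b_q=q$. Put $b=\max_i b_i$. Given $\epsilon>0$, we fix
$$
\alpha=\frac{\epsilon}{4q},\qquad \delta=\frac{\epsilon}{4qb},\qquad C=\frac{b}{\alpha\delta}.
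$$
We then take a rational $\eta$ from Theorem~\ref{thmkkl} for $q$, $C$ and $\delta$, and choose
$$
\beta=\frac{4b}{\delta\eta},\qquad 0<\zeta<\min\left\{\frac12,\;\frac{\epsilon}{2q\beta},\;\delta\Big(\frac{\eta}{2C}\Big)^2\right\}.
$$
None of these constants depends on $R$. We start with the game given by Theorem~\ref{thmug} for this $\zeta$.

\medskip\noindent\emph{The graph.}
For each $u\in U$ and $x\in[q]^R$ create an $s$-$t$ path with inner nodes $(u,x,1),\dots,(u,x,q-1)$. Denote its consecutive edges by $e(u,x,1),\dots,e(u,x,q)$. A cut $X$ is described by the functions $f_{u,i}:[q]^R\to\{0,1\}$, where $f_{u,i}(x)=1$ if node $(u,x,i)$ is on the side of $s$. Set $f_{u,0}\equiv 1$ and $f_{u,q}\equiv 0$. Then $e(u,x,i)\in X$ if and only if $f_{u,i-1}(x)\neq f_{u,i}(x)$.

Write $(x\circ\pi)_\ell=x_{\pi(\ell)}$ and define
\begin{equation}
\label{eqpen}
\Pi(X)=\sum_{i=1}^{q-1}\E_{(u,u',\pi)}\Big[\alpha\big(I(f_{u,i})+I(f_{u',i})\big)+\beta\Pr_{x}\big[f_{u,i}(x\circ\pi)\neq f_{u',i}(x)\big]\Big],
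\end{equation}
where the constraint and $x$ are chosen uniformly. After expanding the probabilities, (\ref{eqpen}) becomes a nonnegative rational combination of indicators of the events that two given inner nodes lie on different sides of the cut. We join each such pair of nodes by an edge, whose cost under every scenario is the corresponding coefficient. These additional edges contribute exactly $\Pi(X)$ to the cost of $X$.

\medskip\noindent\emph{The scenarios.}
A scenario is a triple $(u,r,h)$ with independent components. Here $u$ is the first vertex of a uniformly chosen constraint, $r$ is uniform in $[q]$, and $h=(h_1,\dots,h_R)$ consists of independent samples from $\mu$. For $i\in[q]$, let $D_{h,i}$ be the product distribution on $[q]^R$ in which coordinate $\ell$ equals $i$ with probability $h_\ell/q$, and equals each other value with probability $(1-h_\ell/q)/(q-1)$. Both probabilities have expectation $1/q$ and the $h_\ell$ are independent, so
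\begin{equation}
\label{equnif}
\E_h\,D_{h,i}(x)=q^{-R}\quad\text{for all } i\in[q],\;x\in[q]^R .
\end{equation}
Under scenario $(u,r,h)$, edge $e(u,x,i)$ has the cost $b_{i+r}D_{h,i}(x)$, and the path edges of all vertices other than $u$ have zero costs. The cost of a cut $X$ under this scenario is therefore
\begin{equation}
\label{eqcost}
\Pi(X)+\sum_{i\in[q]}b_{i+r}\Pr_{x\sim D_{h,i}}\big[e(u,x,i)\in X\big].
\end{equation}
Since $\mu$, $q$ and $R$ are fixed, the construction takes polynomial time.

\medskip\noindent\emph{Proof of (i).}
Let $\sigma$ satisfy at least a $1-\zeta$ fraction of the constraints. Define a cut $X$ by setting $f_{u,i}(x)=1$ if and only if $x_{\sigma(u)}>i$. Each $f_{u,i}$ depends on one coordinate, so $I(f_{u,i})\leq 1$. For a satisfied constraint we have $(x\circ\pi)_{\sigma(u)}=x_{\sigma(u')}$, so the last probability in~(\ref{eqpen}) is zero. Hence $\Pi(X)\leq q(2\alpha+\beta\zeta)\leq\epsilon$. Edge $e(u,x,i)$ belongs to $X$ exactly when $x_{\sigma(u)}=i$. Thus~(\ref{eqcost}) equals
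$$
\Pi(X)+\sum_{i\in[q]}b_{i+r}\frac{h_{\sigma(u)}}{q}=\Pi(X)+h_{\sigma(u)} .
$$
Since $h_{\sigma(u)}$ has distribution $\mu$, we obtain $F(X)\preceq\mu+\epsilon$.

\medskip\noindent\emph{Proof of (ii).}
Suppose that the game has value at most $\zeta$, and let $X$ be any cut. If $\Pi(X)\geq b$, then $\Delta(\nu,F(X))=0$. So assume that $\Pi(X)<b$. We first show that, for $u$ distributed as in the scenarios,
\begin{equation}
\label{eqbal}
\Pr_u[f_{u,i}\text{ is $\delta$-balanced}]\leq 3\delta\quad\text{for each } i\in[q-1].
\end{equation}
Suppose that~(\ref{eqbal}) fails for some $i$. By~(\ref{eqpen}) and Markov's inequality, each of the conditions
\begin{equation}
\label{eqgood}
I(f_{u,i})+I(f_{u',i})\leq C,\qquad \Pr_x\big[f_{u,i}(x\circ\pi)\neq f_{u',i}(x)\big]\leq\frac{\eta}{4}
\end{equation}
is violated by at most a $\delta$ fraction of the constraints. Hence at least a $\delta$ fraction of the constraints satisfy~(\ref{eqgood}) and have a $\delta$-balanced function $f_{u,i}$. Call these constraints \emph{good}.

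For each vertex $u$ let $J(u)=\{\ell: I_\ell(f_{u,i})\geq\eta/2\}$. Consider a good constraint $(u,u',\pi)$. Both $J(u)$ and $J(u')$ have at most $2C/\eta$ elements. By Theorem~\ref{thmkkl}, $I_\ell(f_{u,i})\geq\eta$ for some $\ell$. Coordinate $\pi(\ell)$ then has influence at least $\eta$ on the function $x\mapsto f_{u,i}(x\circ\pi)$. Changing a function on an $\eta/4$ fraction of its domain changes each influence by at most $\eta/2$. Therefore $\ell\in J(u)$ and $\pi(\ell)\in J(u')$. Now label the vertices independently, choosing the label of $u$ uniformly from $J(u)$, or arbitrarily if $J(u)$ is empty. Each good constraint is satisfied with probability at least $(\eta/2C)^2$. So the value of the game is at least $\delta(\eta/2C)^2>\zeta$. This contradiction proves~(\ref{eqbal}).

Let $g_{u,i}$ be a most frequent value of $f_{u,i}$. By~(\ref{eqbal}), for uniform $x$ and each $i$ we have $\Pr_{u,x}[f_{u,i}(x)\neq g_{u,i}]\leq 4\delta$. Since $g_{u,0}=1$ and $g_{u,q}=0$, there is a position $i(u)\in[q]$ such that $g_{u,i(u)-1}\neq g_{u,i(u)}$. Edge $e(u,x,i(u))$ belongs to $X$ whenever $f_{u,i}(x)=g_{u,i}$ for all $i$. By the union bound,
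\begin{equation}
\label{eqmiss}
\Pr_{u,x}\big[e(u,x,i(u))\notin X\big]\leq 4q\delta .
\end{equation}
Define $Z=b_{i(u)+r}$. The shift $r$ is uniform and independent of $u$, so $Z$ has distribution $\nu$. Keeping only the term $i=i(u)$ in~(\ref{eqcost}), we see that under scenario $(u,r,h)$
$$
(Z-F(X))^+\leq b\Pr_{x\sim D_{h,i(u)}}\big[e(u,x,i(u))\notin X\big].
$$
The position $i(u)$ does not depend on $h$. Taking expectations and using~(\ref{equnif}) and~(\ref{eqmiss}), we get $\E(Z-F(X))^+\leq 4qb\delta=\epsilon$. Now (ii) follows from~(\ref{eqdelta}).
\end{proof}

Theorem~\ref{thmcut} shows that Lemma~\ref{lemmean} cannot be improved for any criterion.

\begin{cor}
\label{corall}
Assume Theorem~\ref{thmug} and P$\neq$NP. Let $\rho$ be any monotone and continuous criterion and let $c\geq 1$ be a constant. Then $\textsc{Min-}\rho$~\textsc{Minimum Cut}, with the number of scenarios being part of the input, is approximable within $c$ if and only if $c\geq\theta(\rho)$. In particular, it has a polynomial time approximation scheme if and only if $\rho(\mu)$ depends only on the mean of $\mu$.
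\end{cor}
\begin{proof}
For $c\geq\theta(\rho)$ use Lemma~\ref{lemmean}. If $c<\theta(\rho)$, then $c\,\rho(\mu)<\rho(\nu)$ for some lotteries with equal means. These lotteries are different, so their mean is positive, and Theorem~\ref{thmcut} and Lemma~\ref{lemgap} apply. Finally, $\theta(\rho)=1$ exactly when $\rho$ is a function of the mean.
\end{proof}

Together with Lemma~\ref{lemtheta}, this gives the following result.

\begin{cor}
\label{corwowa}
Under the assumptions of Corollary~\ref{corall}, for every weight vector $\pmb{v}$ with $v_1>0$, the best approximation ratio achievable in polynomial time for \textsc{Min-Wowa Minimum Cut} is exactly $m_{\max}/m_{\min}$. If $v_1=0$, then no constant ratio is achievable.
\end{cor}

\subsection{The representatives selection problem}

A \emph{model} is a random vector $(\omega,\xi_1,\dots,\xi_k)$ with finitely many values and rational probabilities, in which the $\xi_i$ are nonnegative and rational. Let $\xi_1^\circ,\dots,\xi_k^\circ$ be independent given $\omega$, and let each $\xi_i^\circ$ have the same conditional distribution given $\omega$ as $\xi_i$. We call
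$$
Y=\xi_1+\dots+\xi_k\qquad\text{and}\qquad Y^\circ=\xi_1^\circ+\dots+\xi_k^\circ
$$
the \emph{sum} and the \emph{decoupled sum} of the model. Let $\tau(\pmb{v})$ be the smallest $c\geq 1$ such that
$$
\rho_{\pmb{v}}(Y^\circ)\leq c\,\rho_{\pmb{v}}(Y)\quad\text{for all models},
$$
with $\tau(\pmb{v})=\infty$ if there is no such $c$. Since $\E Y^\circ=\E Y$, we have $\tau(\pmb{v})\leq\theta(\pmb{v})$.

We will use the multi-prover system of Feige~\cite{F98}, in the formulation of~\cite{BC14}. We are given a $k$-partite hypergraph, each hyperedge of which has one vertex in each part, together with a set of labels and a set of colors. For each hyperedge $a$ and each vertex $u\in a$ there is a map $\pi_{a,u}$ from labels to colors. Under a labeling $\sigma$, the color of $u$ in $a$ is $\pi_{a,u}(\sigma(u))$.

\begin{thm}[{\cite{F98,BC14}, see~\cite[Theorem~2.2]{CMM26}}]
\label{thmfeige}
For all fixed $k\geq 2$ and $\zeta\in(0,1)$ there is a polynomial time reduction from 3SAT to such hypergraphs, with a constant number of labels and colors, which has the following properties. If the formula is satisfiable, then under some labeling the vertices of each hyperedge have a common color. Otherwise, under every labeling, in at least a $1-\zeta$ fraction of the hyperedges the $k$ colors are pairwise different.
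\end{thm}

This system has been used to prove lower bounds for norms of cost vectors~\cite{BC14,CMM26}. The next reduction has the same structure, with samples from a model in place of the special vector systems used there.

\begin{thm}
\label{thmrs}
For every model, the pair $(Y,Y^\circ)$ is hard for \textsc{Representatives Selection}. Hence, for every $\pmb{v}$, \textsc{Min-Wowa Representatives Selection} with the number of scenarios being part of the input is not approximable within any constant $c<\tau(\pmb{v})$, unless P=NP.
\end{thm}
\begin{proof}
By adding a zero term we can assume that $k\geq 2$. Apply Theorem~\ref{thmfeige} with $\zeta$ such that $\zeta\,\E Y\leq\epsilon$. For each vertex $u$ form a group which contains an element $(u,\ell)$ for each label $\ell$. Solutions are then the same as labelings.

A scenario is generated as follows. Choose a hyperedge $a$ uniformly and, independently, a value of $\omega$. For each color $\gamma$ draw an independent sample $(\xi_1^\gamma,\dots,\xi_k^\gamma)$ from the conditional distribution of $(\xi_1,\dots,\xi_k)$ given $\omega$. If $u$ is the vertex of $a$ in the $i$th part, then element $(u,\ell)$ has the cost $\xi_i^\gamma$, where $\gamma=\pi_{a,u}(\ell)$. All the remaining costs are zero. There is a constant number of scenarios for each hyperedge.

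Fix a solution $X$ and condition on $a$. If the vertices of $a$ have a common color, then $F(X)$ is distributed as $Y$. This proves (i). If their colors are pairwise different, then $F(X)$ is distributed as $Y^\circ$. So for an unsatisfiable formula $S_{F(X)}\geq(1-\zeta)S_{Y^\circ}$, and $\Delta(Y^\circ,F(X))\leq\zeta\,\E Y^\circ\leq\epsilon$. This proves (ii). The second statement follows from Lemma~\ref{lemgap}.
\end{proof}

\section{Approximation algorithm}
\label{secAppr}

We now show that the bound in Theorem~\ref{thmrs} is the right one. We solve a linear program which gives each scenario its own distribution over solutions, with marginals common to all scenarios, and we round these marginals. Such programs were analyzed by means of decoupling by Makarychev and Sviridenko~\cite{MS18}, for sums of convex costs. For arbitrary weights there is an additional difficulty. The criterion is neither convex nor concave, whether as a function of the costs or of the lottery. So it cannot serve as the objective of the relaxation, and it is not enough to obtain a good lottery on average. We deal with both issues by describing a lottery with a constant number of linear statistics.

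Fix $\pmb{v}$ with $v_1>0$, and write $\rho$, $\theta$ and $\tau$ for $\rho_{\pmb{v}}$, $\theta(\pmb{v})$ and $\tau(\pmb{v})$. Let $\epsilon\leq 1/2$ be the reciprocal of a positive integer, and set
$$
B=\lceil L(\theta+1)\rceil,\qquad \mathcal{Z}=\{0,\epsilon,2\epsilon,\dots,B\}.
$$
The \emph{profile} of a lottery $Y$ is the vector $(\E(Y-z)^+)_{z\in\mathcal{Z}}$. Its first coordinate is the mean.

\begin{lem}
\label{lemprof}
Let $Y$ and $Y'$ have means at most $\theta+1$, and let their profiles differ by at most $2\epsilon^2$ in each coordinate. Then $|\rho(Y)-\rho(Y')|\leq 4L(B+1)\epsilon$.
\end{lem}
\begin{proof}
For $z\geq B$, Markov's inequality gives $S_Y(z)\leq 1/L$. Since $w^*$ is linear on $[0,1/L]$, the part of the integral~(\ref{eqwowa}) over $[B,\infty)$ equals $v_1L\,\E(Y-B)^+$. The same holds for $Y'$, so these parts differ by at most $2L\epsilon^2$.

The average of $S_Y$ over a cell $[z,z+\epsilon]$ of the grid $\mathcal{Z}$ equals $(\E(Y-z)^+-\E(Y-z-\epsilon)^+)/\epsilon$. Hence the averages of $S_Y$ and $S_{Y'}$ over a cell differ by at most $4\epsilon$. Replacing $S_Y$ with its average on a cell changes it, in the $L_1$ norm, by at most $\epsilon$ times the decrease of $S_Y$ on that cell. These changes add up to at most $\epsilon$, and likewise for $Y'$. Thus $\int_0^B|S_Y-S_{Y'}|\,\mathrm{d}z\leq 2\epsilon+4B\epsilon$. The slopes of $w^*$ are at most $L$, which completes the proof.
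\end{proof}

Assume for the next two lemmas that all costs are multiples of $\epsilon/n$. For each scenario $j$ we build a layered network $G_j$ with nodes $(i,y)$, where $i=0,\dots,N$ and $y\in[0,B]$ is a multiple of $\epsilon/n$. For each $e\in T_i$ and each $y$ there is an arc, marked with $e$, from $(i-1,y)$ to $(i,\min\{y+c_{je},B\})$. The paths from $(0,0)$ to the last layer are in one-to-one correspondence with the solutions, and the path of $X$ ends at $y=\min\{F(X,\pmb{c}_j),B\}$. For this $y$ and each $z\in\mathcal{Z}$ we have
\begin{equation}
\label{eqlin}
(F(X,\pmb{c}_j)-z)^+=\sum_{e\in X}c_{je}-\min\{y,z\}.
\end{equation}

\begin{lem}
\label{lemlp}
Given a rational vector $(g_z)_{z\in\mathcal{Z}}$, one can decide in polynomial time whether there are a vector $\pmb{x}=(x_e)_{e\in E}$ and distributions $Q_1,\dots,Q_K$ on $\Phi$ such that
\begin{equation}
\label{eqlp}
\begin{array}{ll}
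\displaystyle\Pr_{X\sim Q_j}[e\in X]=x_e, & e\in E,\;j\in[K],\\[2mm]
\displaystyle\Big|\sum_{j\in[K]}p_j\,\E_{X\sim Q_j}(F(X,\pmb{c}_j)-z)^+-g_z\Big|\leq\epsilon^2,\quad & z\in\mathcal{Z}.
\end{array}
\end{equation}
If so, a rational solution can be found in polynomial time.
\end{lem}
\begin{proof}
A distribution $Q_j$ induces a unit flow in $G_j$ from $(0,0)$ to the last layer. By path decomposition, every such flow arises in this way. The probability that $e\in X$ is the total flow on the arcs marked with $e$. By~(\ref{eqlin}), the expectations in~(\ref{eqlp}) are linear in the flow too. So~(\ref{eqlp}) is a linear program of polynomial size.
\end{proof}

Let $\pmb{x}\geq 0$ be rational, with $\sum_{e\in T_i}x_e=1$ for each $i$. Let $\tilde X$ be the random solution which picks $e\in T_i$ with probability $x_e$, independently for all groups and independently of the scenario. We denote by $Y_{\pmb{x}}$ the cost of $\tilde X$ under a random scenario. This lottery is a mixture of the lotteries of many solutions. The next lemma replaces it with the lottery of a single one.

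\begin{lem}
\label{lemround}
Suppose that $\bar c_e\leq\delta$ for every element $e$ whose group contains more than one element. Then one can find in polynomial time a solution $X$ such that the squared Euclidean distance between the profiles of $F(X)$ and $Y_{\pmb{x}}$ is at most $|\mathcal{Z}|\,\delta\,\E Y_{\pmb{x}}$.
\end{lem}
\begin{proof}
We choose the representatives of $T_1,\dots,T_N$ one by one. Let $M_i$ be the expected profile of the solution when the first $i$ representatives are fixed and the others are drawn according to $\pmb{x}$. Thus $M_0$ is the profile of $Y_{\pmb{x}}$ and $M_N$ is the profile of the final solution. Let $M_i(e)$ be the vector obtained if $e$ is chosen in step $i$. By~(\ref{eqlin}), it can be computed by propagating probabilities through the networks $G_j$. We choose $e\in T_i$ which minimizes $\|M_i(e)-M_0\|$. Since $\sum_{e\in T_i}x_eM_i(e)=M_{i-1}$, we get
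\begin{equation}
\label{eqstep}
\|M_i-M_0\|^2\leq\sum_{e\in T_i}x_e\|M_i(e)-M_0\|^2=\|M_{i-1}-M_0\|^2+\sum_{e\in T_i}x_e\|M_i(e)-M_{i-1}\|^2.
\end{equation}
The last sum is zero if $|T_i|=1$. Otherwise, let $M'$ be the expected profile obtained when group $T_i$ contributes no cost. The function $(y-z)^+$ is nondecreasing in $y$ and has slope at most~1, so each coordinate of $M_i(e)-M'$ lies in $[0,\bar c_e]$. The variance of a random vector does not exceed its second moment about any point. Hence the last sum in~(\ref{eqstep}) is at most
$$
\sum_{e\in T_i}x_e\|M_i(e)-M'\|^2\leq|\mathcal{Z}|\sum_{e\in T_i}x_e\bar c_e^{\,2}\leq|\mathcal{Z}|\,\delta\sum_{e\in T_i}x_e\bar c_e .
$$
It remains to sum over $i$ and to note that $\sum_{e\in E}x_e\bar c_e=\E Y_{\pmb{x}}$.
\end{proof}

\begin{thm}
\label{thmalg}
For every fixed weight vector $\pmb{v}$ with $v_1>0$ and every constant $c>\tau(\pmb{v})$, \textsc{Min-Wowa Representatives Selection} has a deterministic polynomial time $c$-approximation algorithm.
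\end{thm}
\begin{proof}
Let $X^*$ be an optimal solution and let $OPT$ be its value. If $\E F(\hat X)=0$, then $\hat X$ is optimal. Otherwise scale the costs so that $\E F(\hat X)=1$. By~(\ref{eqsand}), we have $m_{\min}\leq OPT\leq m_{\max}$ and $\E F(X^*)\leq\theta$. Round all costs down to multiples of $\epsilon/n$. This decreases the cost of any solution under any scenario, and hence its WOWA value, by at most $\epsilon$. Until the last step we use the rounded costs, for which $\rho(F(X^*))\leq OPT$ and $\E F(X^*)\leq\theta$.

Set $\delta=\epsilon^4/(|\mathcal{Z}|(\theta+1))$ and call an element \emph{heavy} if $\bar c_e>\delta$. The algorithm enumerates all sets $H$ of at most $\theta/\delta$ heavy elements from different groups, and all vectors $(g_z)_{z\in\mathcal{Z}}$ whose coordinates are multiples of $\epsilon^2$ in $[0,\theta]$. For each choice it performs the following steps.
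\begin{enumerate}
\item From each group containing an element of $H$ remove all other elements. From the remaining groups remove all heavy elements.
\item If no group is empty and~(\ref{eqlp}) is feasible for the reduced instance, compute $\pmb{x}$ by Lemma~\ref{lemlp} and round it by Lemma~\ref{lemround}.
\end{enumerate}
The best solution found is returned. For fixed $\pmb{v}$ and $\epsilon$ the running time is polynomial.

Consider the choice in which $H$ is the set of heavy elements of $X^*$ and $(g_z)$ is the profile of $F(X^*)$ rounded down. The solution $X^*$ survives step~1, and the distributions concentrated on $X^*$ satisfy~(\ref{eqlp}). Let $\pmb{x},Q_1,\dots,Q_K$ be the solution to~(\ref{eqlp}) which is computed, and let $X$ be the result of the rounding.

We define a model. Let $\omega=j$ with probability $p_j$. Given $\omega=j$, draw a solution from $Q_j$ and let $\xi_i$ be the cost under $\pmb{c}_j$ of its representative of $T_i$. By~(\ref{eqlp}), the profile of the sum $Y$ differs from that of $F(X^*)$ by at most $2\epsilon^2$ in each coordinate. All the $Q_j$ have the same marginals $\pmb{x}$, so the decoupled sum $Y^\circ$ is distributed as $Y_{\pmb{x}}$. In particular, $\E Y_{\pmb{x}}=\E Y\leq\theta+2\epsilon^2$. By Lemma~\ref{lemround} and the choice of $\delta$, the profiles of $F(X)$ and $Y^\circ$ differ by at most $\epsilon^2$ in each coordinate. All four lotteries have means at most $\theta+3\epsilon^2\leq\theta+1$. Put $\gamma=4L(B+1)\epsilon$. Applying Lemma~\ref{lemprof} twice, we obtain
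$$
\rho(F(X))\leq\rho(Y^\circ)+\gamma\leq\tau\rho(Y)+\gamma\leq\tau\,(OPT+\gamma)+\gamma .
$$
Returning to the unrounded costs adds at most $\epsilon$. Since $OPT\geq m_{\min}$ and $\tau\leq\theta$, the approximation ratio is at most $\tau+((\theta+1)\gamma+\epsilon)/m_{\min}$. The number $B$ does not depend on $\epsilon$, so this ratio is less than $c$ for sufficiently small $\epsilon$.
\end{proof}

\section{Particular weights and network problems}
\label{secPart}

In this section we estimate $\tau(\pmb{v})$. For $v_1>0$ let
$$
\kappa(\pmb{v})=\max_{i\leq j}\frac{m_j}{m_i}.
$$
This number measures the amount of optimism in $\pmb{v}$. It equals~1 for nonincreasing weights and $\theta(\pmb{v})$ for nondecreasing ones. We will use the decoupling inequality of Makarychev and Sviridenko~\cite{MS18}, applied conditionally on $\omega$. It states that $\E\,\psi(Y^\circ)\leq\E\,\psi(PY)$ for every convex function $\psi$, where $P$ is a Poisson random variable with mean~1, independent of $Y$.

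\begin{lem}
\label{lemtau}
If $v_1=0$, then $\tau(\pmb{v})=\infty$. If $v_1>0$, then for each integer $a\geq 1$
$$
\kappa(\pmb{v})\leq\tau(\pmb{v})\leq(1+\kappa(\pmb{v}))\Big(a+\frac{m_{\max}}{(a+1)!}\Big).
$$
Furthermore, $\tau(\pmb{v})>1$ unless all the weights are equal.
\end{lem}
\begin{proof}
Fix $i\leq j$. Let $\omega=1$ with probability $j/L$ and $\omega=0$ otherwise. If $\omega=1$, then with probability $i/j$ all of $\xi_1,\dots,\xi_k$ equal $L/(ik)$. In the remaining cases they are all zero. Then $Y$ has distribution $\lambda_i$. By the law of large numbers, $Y^\circ$ tends to $\lambda_j$ as $k\to\infty$, and it is bounded by $L$. So $\rho_{\pmb{v}}(Y)=m_i$ and $\rho_{\pmb{v}}(Y^\circ)\to m_j$. This gives the lower bound and, for $i=1$ and $j=L$, the first statement.

For the upper bound let $\hat w$ be the least concave majorant of $w^*$, and let $\hat\rho$ be defined by~(\ref{eqwowa}) with $\hat w$ in place of $w^*$. Write $\kappa=\kappa(\pmb{v})$. The function $w^*(p)/p$ is monotone between breakpoints, so $w^*(p')/p'\leq\kappa\,w^*(p)/p$ whenever $0<p\leq p'$. Hence the affine function $p'\mapsto w^*(p)(1+\kappa p'/p)$ majorizes $w^*$, and so $\hat w(p)\leq(1+\kappa)w^*(p)$. Next, $\hat w$ is a nonnegative combination of the functions $\min\{p,j/L\}$. Thus $\hat\rho(Y)$ is a nonnegative combination of the values $\min_{z\geq 0}(zj/L+\E(Y-z)^+)$, and the decoupling inequality yields $\hat\rho(Y^\circ)\leq\hat\rho(PY)$. The slopes of $\hat w$ are at most $m_{\max}$, so by~(\ref{eqdelta})
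$$
\rho_{\pmb{v}}(Y^\circ)\leq\hat\rho(PY)\leq\hat\rho(aY)+m_{\max}\,\E(P-a)^+\,\E Y .
$$
The bound follows, because $\E(P-a)^+\leq\E\binom{P}{a+1}=1/(a+1)!$ and $\E Y\leq\hat\rho(Y)\leq(1+\kappa)\rho_{\pmb{v}}(Y)$.

Finally, suppose that the weights are not all equal, $v_1>0$ and $\kappa=1$. Then $m_1\geq\dots\geq m_L=1$ and $m_1>1$. So $w^*(p)\geq p$, with strict inequality on $(0,1/L]$. Let $\omega$ be constant and let $(\xi_1,\dots,\xi_L)$ be a uniformly chosen unit coordinate vector. Then $Y=1$, while $Y^\circ$ is binomial and takes its largest value with probability $L^{-L}\leq 1/L$. Hence $\rho_{\pmb{v}}(Y^\circ)>\E Y^\circ=1=\rho_{\pmb{v}}(Y)$.
\end{proof}

The two thresholds can therefore be far apart. For $\pmb{v}=(1,0,\dots,0)$ we have $\theta(\pmb{v})=L$, whereas $\tau(\pmb{v})=O(\log L/\log\log L)$. The same happens for the nonmonotone vector $\pmb{v}=(1/2,0,\dots,0,1/2)$, for which $\theta(\pmb{v})=L-1$ and $\kappa(\pmb{v})<2$.

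\begin{cor}
\label{cornet}
Let $\mathcal{P}$ be \textsc{Representatives Selection}, \textsc{Shortest Path}, \textsc{Minimum Spanning Tree} or \textsc{Assignment}. Assume that P$\neq$NP, $\pmb{v}$ is fixed and the number of scenarios is part of the input. Then \textsc{Min-Wowa}~$\mathcal{P}$ is not approximable within any constant less than $\tau(\pmb{v})$, and it has a polynomial time approximation scheme only if all the weights are equal. If $0<v_1\leq\dots\leq v_L$, then the best ratio achievable in polynomial time is exactly $1/(v_1L)$.
\end{cor}
\begin{proof}
Represent each group by a bundle of parallel edges and connect the bundles in series. Both the paths between the two ends and the spanning trees of this graph correspond to selections of representatives. For \textsc{Assignment}, represent each group $T_i$ by a separate complete bipartite graph with $|T_i|$ nodes on each side. The edges at one fixed node carry the costs of the elements of $T_i$, and the other edges have zero costs. Theorem~\ref{thmrs} thus applies to all four problems. The rest follows from Lemmas~\ref{lemmean} and~\ref{lemtau}, since $\kappa(\pmb{v})=\theta(\pmb{v})=1/(v_1L)$ for positive nondecreasing weights.
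\end{proof}

\section{Conclusions}

We have studied how well a fixed attitude towards risk can be served in polynomial time when the number of scenarios is unbounded. For the minimum cut problem, given the Unique Games Theorem and P$\neq$NP, no algorithm has a better constant ratio than the expected cost solution, whichever monotone and continuous criterion is used. So a method which applies to all polynomially solvable problems cannot improve on $\theta(\pmb{v})$ for any weight vector. In particular, the algorithm of~\cite{KZ16} is optimal in this sense for nonincreasing weights. Better ratios must come from the structure of a particular problem. For representatives selection we have shown that the threshold is exactly $\tau(\pmb{v})$.

Some questions remain open. For shortest paths, spanning trees and assignments with general weights, our results only place the threshold between $\tau(\pmb{v})$ and $\theta(\pmb{v})$. We have no closed formula for $\tau(\pmb{v})$ which covers all weight vectors, and our lower bounds say nothing about a constant number of scenarios. Finally, the algorithm of Section~\ref{secAppr} enumerates too many cases to be practical, so it would be useful to find a faster one with the same guarantee.

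\end{document}
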